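# Finite-Size Criteria for Quasi-factorization of Subalgebra-Relative Entropy on Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** General bounds on quasi-factorization constants deteriorate as the number of subalgebras grows. We study finite-dimensional conditional expectations that preserve a common faithful state, are indexed by sites of $\mathbb Z^\nu$, and commute beyond a fixed range. The worst constant over all finite regions is shown to differ by at most $C/L$ from the worst constant over regions inside a cube of side $L$. Here $C$ depends only on $\nu$ and the range, and the order $1/L$ is optimal. We then consider bounded, GNS-symmetric local generators with single-site gaps and extensive relative entropy. When required uniformly over all finite regions, quasi-factorization, the modified logarithmic Sobolev inequality, their complete versions, and logarithmic mixing time are all equivalent. If they fail, the worst mixing time grows at least linearly in $L$. Applications include transference from random walks on finite groups and continuity in temperature of the optimal constant for commuting Hamiltonians.

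## I. Introduction

The relative entropy of a many-body state to equilibrium is typically at most proportional to the volume. Exponential decay at a size-independent rate therefore gives mixing in logarithmic time. Such decay is called a modified logarithmic Sobolev inequality (MLSI). It is called complete (CMLSI) when it holds in the presence of any auxiliary system.

A standard route to MLSI compares global and local relative entropies. For commuting conditional expectations $\mathcal E_1,\mathcal E_2$, strong subadditivity gives
$$D(\rho\|\mathcal E_1\rho)+D(\rho\|\mathcal E_2\rho)\ge D(\rho\|\mathcal E_1\mathcal E_2\rho).$$
Without commutation, one asks for a *quasi-factorization* [1, 2],
$$\sum_j D(\rho\|\mathcal E_j\rho)\ge\kappa\,D(\rho\|\mathcal E\rho),$$
where $\mathcal E$ corresponds to the intersection of the algebras.

LaRacuente [1] proved this for any finite family whose products approximate $\mathcal E$ in completely positive order, and asked how the best constant might be calculated. The constants in [1], and in the related work of Gao and Rouzé [3] and Gao, Junge, LaRacuente and Li [4], depend on a return time or an index of the whole system. On a lattice they generally vanish as the volume grows.

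Size-independent constants are known for particular models. Many proofs follow Cesi's recursion [2], which needs an estimate for overlapping regions at every scale. Such estimates have been derived for commuting nearest-neighbor Hamiltonians [5, 6] and for Haar-random circuits [7]. In [6] they follow from a spectral gap on suitable graphs, building on Kastoryano and Brandão [8]. There are also recent results for non-commuting Gibbs states in one dimension or at high temperature [9, 10]. Lucia and Capel survey quasi-factorization in [11].

Two neighboring subjects have general criteria. For frustration-free Hamiltonians, Knabe's argument and its successors [12–14] show that a large enough spectral gap at one size implies a gap at every size. For classical Gibbs measures, Stroock and Zegarliński [15] proved that uniform logarithmic Sobolev inequalities, rapid mixing and Dobrushin–Shlosman mixing are equivalent; see also [16–18]. The first argument squares the Hamiltonian, and the second compares boundary configurations. Neither operation is available for the relative entropy to a general subalgebra. There is also a quantum obstruction: for KMS-symmetric semigroups, MLSI need not imply CMLSI [19, 20].

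We prove analogs of both criteria for local conditional expectations. No Hamiltonian is assumed, and the fixed-point algebras may be large and noncommutative.

### A. Primary Contributions

All algebras are finite-dimensional and logarithms are natural. Maps act on densities, and $\Phi^\dagger$ is the adjoint acting on observables. We write $\|\Phi\|$ for the norm induced by the trace norm on Hermitian operators, with no auxiliary system. We write $\Phi\approx_\eta\Psi$ when $e^{-\eta}\Psi\le_{cp}\Phi\le_{cp}e^\eta\Psi$. Distances in $\mathbb Z^\nu$ use the maximum norm, and an *$L$-cube* is a translate of $\{1,\dots,L\}^\nu$.

**Definition I.1.** A *local system* of integer range $R\ge1$ consists of a finite set $\Lambda\subset\mathbb Z^\nu$, a von Neumann algebra $\mathcal M$ with a faithful density $\sigma$, and $\sigma$-preserving conditional expectations $\mathcal E_x^\dagger$ onto subalgebras $\mathcal N_x$, for $x\in\Lambda$. We require $[\mathcal E_x,\mathcal E_y]=0$ whenever $|x-y|>R$. A *model* is any collection of local systems with the same $\nu$ and $R$.

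For $A\subseteq\Lambda$, let $\mathcal E_A^\dagger$ be the $\sigma$-preserving conditional expectation onto $\mathcal N_A=\bigcap_{x\in A}\mathcal N_x$. It is an orthogonal projection for the GNS norm $\|X\|_2^2=\operatorname{tr}(\sigma X^\dagger X)$. Put $D_A(\rho)=D(\rho\|\mathcal E_A\rho)$.

Let $\kappa(A)$ be the largest constant such that, for every density $\rho$,
$$\sum_{x\in A}D_x(\rho)\ge\kappa(A)\,D_A(\rho).$$
Given generators $\mathcal L_x$, put $\mathcal L_A=\sum_{x\in A}\mathcal L_x$. Let $\alpha(A)$ be the largest constant such that, for all $\rho$ and $t\ge0$,
$$D_A(e^{-t\mathcal L_A}\rho)\le e^{-\alpha(A)t}D_A(\rho).$$
The *heat-bath* generators are $\mathcal L_x=1-\mathcal E_x$. The complete constants $\kappa^c(A)$ and $\alpha^c(A)$ are the infima over finite-dimensional auxiliary systems.

For any of these constants $\gamma$, let $\gamma_L$ be the infimum of $\gamma(A)$ over all systems of the model and all $A$ contained in an $L$-cube. Let $\gamma_\infty=\inf_L\gamma_L$.

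**Theorem I.2 (Finite-Size Bound).** *There is $C=C(\nu,R)$ with the following property. Let $\gamma$ be $\kappa$ or $\kappa^c$, or let it be $\alpha$ or $\alpha^c$ for the heat-bath generators. For every model and every $L\ge C$,*
$$\gamma_L-\frac CL\le\gamma_\infty\le\gamma_L .$$
*If one only knows that $\gamma(\Lambda\cap Q)\ge g$ for all $L$-cubes $Q$, then $\gamma(\Lambda)\ge3^{-\nu}g-C/L$.*

Regions of side $C/\epsilon$ thus determine the optimal size-independent constant to within $\epsilon$. No dimension or index enters. In particular, a bound $\gamma_L\ge1/\operatorname{polylog}L$ improves automatically to a constant. We are not aware of an earlier estimate of this form, even for commutative algebras.

For the second theorem, call the generators of a model *regular* if there are $J,k>0$ such that every system satisfies the following.

* **(G1)** The maps $e^{-t\mathcal L_x}$ are channels converging to $\mathcal E_x$. Each $\mathcal L_x^\dagger$ is self-adjoint for the GNS inner product, and $[\mathcal L_x,\mathcal L_y]=0$ when $|x-y|>R$.
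* **(G2)** $\|\mathcal L_x\|\le J$, and the nonzero eigenvalues of $\mathcal L_x$ are at least $1/J$.
* **(G3)** $D_A(\rho)\le k|A|$ for all $A$ and $\rho$.

Heat-bath generators always satisfy (G1) and (G2) with $J=2$. Let $\lambda(A)$ be the spectral gap of $\mathcal L_A$, with $\lambda_L$ and $\lambda_\infty$ defined as above. Define
$$t(A)=\inf\{t:\|e^{-t\mathcal L_A}-\mathcal E_A\|\le\tfrac12\},\qquad s(A,x)=\sup\{D_A(\rho):\rho=\mathcal E_{A\setminus x}\rho\}.$$
The first is the mixing time. The second is an entropic version of the logarithm of the index of $\mathcal N_A\subseteq\mathcal N_{A\setminus x}$. Let $t_L$ and $s_L$ be their suprema over the model, over $A$ contained in an $L$-cube, and over $x\in A$.

**Theorem I.3 (Equivalence).** *Consider a model with regular generators. There is $c_0=c_0(\nu,R,J)>0$ such that the following are equivalent.*

1. *$\kappa^c_\infty>0$.*
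2. *$\kappa_\infty>0$.*
3. *$\alpha^c_\infty>0$.*
4. *$\alpha_\infty>0$.*
5. *$t_L=O(\ln L)$.*
6. *$t_L\le c_0L$ for at least one $L\ge1/c_0$.*
7. *$\lambda_\infty>0$ and $\sup_Ls_L<\infty$.*

For these models, rapid mixing on all finite regions implies size-independent CMLSI, even though mixing is tested without an auxiliary system. Conditions 5 and 6 give a dichotomy: $t_L$ is either $O(\ln L)$ or $\Omega(L)$. Condition 7 reduces the entropy inequalities to a spectral gap and an index bound.

**Remark I.4.** The model of Section IV A has a uniform gap, while its four entropy constants are $\Theta(1/L)$ and $t_L=\Theta(L)$. Both thresholds therefore have optimal order, and the index bound in condition 7 cannot be dropped. The hypotheses of Theorem I.3 concern the dynamics of every subregion. We make no claim when only the full-volume dynamics is known to mix rapidly.

Section II proves Theorem I.2 and a Shearer inequality. Section III proves Theorem I.3, and shows that its conditions force the completely positive order comparison used in [1], with exponentially small error. Section IV gives applications, and Section V lists open problems.

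## II. Relative Entropy of Growing Regions

Set $\mathcal E_x=1$ for $x\notin\Lambda$, so that $D_B$ is defined for every $B\subseteq\mathbb Z^\nu$. We use the following standard consequences of the chain rule for conditional expectations (see [1, Section III]):
$$D_A(\rho)=D(\rho\|\sigma)-D(\mathcal E_A\rho\|\sigma)=\min_{\omega=\mathcal E_A\omega}D(\rho\|\omega),\tag{1}$$
$$D_B(\rho)=D_A(\rho)+D_B(\mathcal E_A\rho)\qquad(A\subseteq B).\tag{2}$$
Each $D_A$ is continuous and convex, and it is smooth on faithful densities. If $\operatorname{dist}(A,B)>R$, then $\mathcal E_{A\cup B}=\mathcal E_A\mathcal E_B=\mathcal E_B\mathcal E_A$. Data processing then gives
$$D_A(\mathcal E_B\rho)\le D_A(\rho),\qquad D_{A\cup B}(\rho)=D_B(\rho)+D_A(\mathcal E_B\rho)\le D_A(\rho)+D_B(\rho).\tag{3}$$

This section uses only the heat-bath generators. For faithful $\rho$ define
$$\partial_xF(\rho)=\frac d{d\epsilon}\Big|_{\epsilon=0}F\big(\rho+\epsilon(\mathcal E_x\rho-\rho)\big),\qquad I_x=-\partial_xD(\,\cdot\,\|\sigma).$$
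For convex $F$ we have $\partial_xF(\rho)\le F(\mathcal E_x\rho)-F(\rho)$, so $I_x\ge D_x$. By differentiation and Grönwall's lemma, $\alpha(A)$ is the best constant in $\sum_{x\in A}I_x\ge\alpha D_A$. Let $\partial B$ be the set of sites outside $B$ within distance $R$ of it.

**Lemma II.1.** *On faithful densities,*
$$\sum_x\partial_xD_B\le-\sum_{x\in B}I_x+\sum_{x\in\partial B}\big(D_{B\cup x}-D_B\big).$$

*Proof.* If $x\in B$, then $\mathcal E_B\rho$ is constant in the direction $\mathcal E_x\rho-\rho$. Hence (1) gives $\partial_xD_B=-I_x$. For any other $x$, convexity gives $\partial_xD_B(\rho)\le D_B(\mathcal E_x\rho)-D_B(\rho)$. This is nonpositive by (3) when $\operatorname{dist}(x,B)>R$. For $x\in\partial B$, two uses of (2) give
$$D_B(\mathcal E_x\rho)\le D_{B\cup x}(\mathcal E_x\rho)\le D_{B\cup x}(\rho).\qquad\square$$

We have no useful bound on the individual boundary terms. Their sum, however, is exactly the rate of change of $D_B$ when each site of $\partial B$ joins $B$ at rate one. This is Richardson's growth process [21]. Averaging over the duration of the growth makes the boundary terms telescope.

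**Proposition II.2.** *There is $C_0=C_0(\nu,R)$ such that, for each $L\ge C_0$, there are random sets $B\subseteq U\subseteq\mathbb Z^\nu$ with the following properties. Their law depends only on $\nu,R,L$.*

1. *$U$ is a union of $L$-cubes at mutual distances greater than $R$.*
2. *$\Pr(x\in B)=p$ for all $x$, where $p\ge3^{-\nu}$.*
3. *Suppose $g>0$ and a local system satisfies $gD_Q\le\sum_{x\in Q}I_x$ for all $L$-cubes $Q$ and all faithful densities. Then for every $\rho$,*
$$\mathbf E\,D_B(\rho)\ge\Big(p-\frac{C_0}{gL}\Big)D_\Lambda(\rho).\tag{4}$$

*Proof.* Place $L$-cubes periodically with period $L+R$, shift the pattern uniformly at random, and call the union $U$. Call a site of $U$ *interior* if its distance from $U^c$ exceeds $R$, and a *rim* site otherwise.

Let $B_0$ consist of the sites at distance greater than $L/4$ from $U^c$. Give each interior site an independent Poisson clock of rate one. A site joins the set $B_s$ when its clock rings while it lies in $\partial B_s$. Thus $B_s\cup\partial B_s\subseteq U$.

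The number $p_s=\Pr(x\in B_s)$ does not depend on $x$. For large $L$,
$$p_s\ge\Big(\frac{L}{2(L+R)}\Big)^\nu\ge3^{-\nu}.$$
Put $\Delta=(2R+1)^\nu$, $n=\lfloor L/(4R)\rfloor-1$ and $T=n/(e^2\Delta)$. Let $B=B_s$ for an independent uniform $s\in[0,T]$. This proves properties 1 and 2.

Suppose a given rim site $x$ lies in $\partial B_T$. Tracing the growth backward from $x$ yields $n$ distinct sites outside $B_0$, with successive distances at most $R$, whose clocks rang in a prescribed order before time $T$. Conditional on $U$, this has probability at most
$$\Delta^nT^n/n!\le e^{-n}.$$
If $x\in\partial B_s$ lies in the cube $Q$ of $U$, then (2) and (3) give
$$D_{B_s\cup x}\le D_{B_s\setminus Q}+D_Q\le D_{B_s}+D_Q.$$

Now take expectations in Lemma II.1 at a fixed faithful density. Only finitely many cubes meet $\Lambda$, so all sums are finite. The interior sites of $\partial B_s$ contribute $\frac d{ds}\mathbf ED_{B_s}$, and the rim sites are covered by the last two estimates. For $s\le T$ we obtain
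$$\sum_x\partial_x\mathbf ED_{B_s}\le-p_s\sum_xI_x+\frac d{ds}\mathbf ED_{B_s}+L^\nu e^{-n}\,\mathbf E\sum_{Q\subseteq U}D_Q .$$
Average over $s\in[0,T]$, and use
$$D_{B_T}\le\sum_{Q\subseteq U}D_Q\le g^{-1}\sum_xI_x .$$
For a suitable $C_0$ we have $T^{-1}+L^\nu e^{-n}\le C_0/L$, and therefore
$$\sum_x\partial_x\mathbf ED_B\le-\Big(p-\frac{C_0}{gL}\Big)\sum_xI_x .$$

Let $\rho$ be faithful and $\rho_t=e^{-t\mathcal L_\Lambda}\rho$. Then $\rho_t$ is faithful, and the last inequality reads
$$\frac d{dt}\mathbf ED_B(\rho_t)\le\Big(p-\frac{C_0}{gL}\Big)\frac d{dt}D_\Lambda(\rho_t).$$
Both functionals vanish at the limit $\mathcal E_\Lambda\rho$. Integrating over $t\ge0$ gives (4), and continuity extends it to all $\rho$. $\square$

*Proof of Theorem I.2.* Let $F_x=D_x$ if $\gamma=\kappa$, and $F_x=I_x$ if $\gamma=\alpha$. In both cases $F_x\le I_x$. Any subset of $\Lambda$ defines a local system, so it suffices to bound $\gamma(\Lambda)$.

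Let $0<g\le\gamma_L$. Proposition II.2 applies, and (3) gives
$$\Big(p-\frac{C_0}{gL}\Big)D_\Lambda\le\mathbf E\sum_{Q\subseteq U}D_{B\cap Q}\le\frac1g\,\mathbf E\sum_{x\in B}F_x=\frac pg\sum_xF_x .$$
Hence $\gamma(\Lambda)\ge g-3^\nu C_0/L$.

If the constant $g$ is known only for cubes, use $D_B\le\sum_{Q\subseteq U}D_Q\le g^{-1}\sum_xF_x$ instead. This gives $\gamma(\Lambda)\ge3^{-\nu}g-C_0/L$.

Tensoring with an auxiliary system produces another local system of the same range. This proves the complete versions. $\square$

The same construction gives a Shearer inequality, analogous to the block factorization of Caputo and Parisi [22].

**Corollary II.3.** *If $\kappa_\infty>0$, there is $c=c(\nu,R,\kappa_\infty)>0$ such that*
$$\sum_{S\subseteq A}w_SD_S(\rho)\ge c\,D_A(\rho)$$
*whenever $w_S\ge0$ and $\sum_{S\ni x}w_S\ge1$ for all $x\in A$. The complete version holds if $\kappa^c_\infty>0$.*

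*Proof.* Restrict the system to $A$. Fix $L\ge C_0$ with $C_0/(\kappa_\infty L)\le3^{-\nu}/2$. Then (4) gives $D_A\le2\cdot3^\nu\,\mathbf ED_U$.

List the cubes of $U$ that meet $A$ as $Q_1,Q_2,\dots$, and put $Q_{<j}=Q_1\cup\dots\cup Q_{j-1}$. For each $j$,
$$D_{Q_j}\le\frac1{\kappa_\infty}\sum_{x\in Q_j}D_x\le\frac{L^\nu}{\kappa_\infty}\sum_Sw_SD_{S\cap Q_j}.$$
By (3), $D_U(\rho)=\sum_jD_{Q_j}(\mathcal E_{Q_{<j}}\rho)$. Also by (3),
$$\sum_jD_{S\cap Q_j}(\mathcal E_{Q_{<j}}\rho)\le\sum_jD_{S\cap Q_j}(\mathcal E_{S\cap Q_{<j}}\rho)=D_{S\cap U}(\rho)\le D_S(\rho).$$
Combining these bounds proves the claim. $\square$

## III. Gluing Conditional Expectations

Throughout this section the generators are regular. The *overlap* of $A_1$ and $A_2$ is $\operatorname{dist}(A_1\setminus A_2,A_2\setminus A_1)$, taken to be infinite for nested sets. We compare $\mathcal E_{A_1}\mathcal E_{A_2}$ with $\mathcal E_{A_1\cup A_2}$, first in norm and then in completely positive order. Polylogarithmic losses are harmless, since Theorem I.2 will remove them.

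Each $\mathcal L_A$ has real spectrum and preserves Hermiticity, so each eigenvalue has a Hermitian eigenvector. Bounds in $\|\cdot\|$ therefore bound eigenvalues. In particular $\lambda(A)\ge\ln2/t(A)$, and $\mathcal L_x^\dagger\le J(1-\mathcal E_x^\dagger)$ as operators on the GNS space.

### A. Gluing in Norm

The first lemma is a finite-speed estimate of Lieb–Robinson type.

**Lemma III.1.** *Let $\mathcal K=\sum_z\mathcal K_z$ be a finite sum, indexed by points of $\mathbb Z^\nu$, of linear maps on a finite-dimensional normed space. Suppose each $\mathcal K_z$ has norm at most $J$, each $e^{-t\mathcal K_z}$ is a contraction, and $[\mathcal K_z,\mathcal K_{z'}]=0$ for $|z-z'|>R$.*

*Let $F,F'$ be contractions with $F\mathcal K_z=0$ for $z\notin S$ and $\mathcal K_zF'=0$ for $z\notin S'$. Then, with $v=eJ(2R+1)^\nu$,*
$$\|Fe^{-t\mathcal K}F'-FF'\|\le|S|\,e^{vt-\operatorname{dist}(S,S')/R}.$$

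*Proof.* We may assume $S'\ne\emptyset$. The maps $u_z(t)=\mathcal K_ze^{-t\mathcal K}F'$ satisfy
$$\dot u_z=-\sum_{|z'-z|>R}\mathcal K_{z'}u_z-\sum_{|z'-z|\le R}\mathcal K_zu_{z'}.$$
The first sum generates contractions by Trotter's formula. Hence
$$\|u_z(t)\|\le J\,1_{S'}(z)+J\sum_{|z'-z|\le R}\int_0^t\|u_{z'}\|.$$
The function $f=\max_ze^{\operatorname{dist}(z,S')/R}\|u_z\|$ then obeys $f(t)\le J+v\int_0^tf$, so $f(t)\le Je^{vt}$. Integrate $\frac d{dt}Fe^{-t\mathcal K}F'=-\sum_{z\in S}Fu_z$. $\square$

If $A=A_1\cup A_2$ and the overlap is at least $d$, it follows that
$$\|\mathcal E_{A_1}\mathcal E_{A_2}-\mathcal E_A\|\le\|e^{-t\mathcal L_A}-\mathcal E_A\|+|A_2\setminus A_1|\,e^{vt-d/R}.\tag{5}$$
The same inequality holds in the GNS operator norm, with each $\mathcal E$ and $\mathcal L$ replaced by its adjoint.

The next proof adapts the block contraction argument of Dobrushin and Shlosman [16]. Couplings of configurations are replaced by seminorms attached to large cells.

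**Proposition III.2.** *There is $c_0=c_0(\nu,R,J)>0$ such that, if $t_\ell\le c_0\ell$ for some $\ell\ge1/c_0$, then $\lambda_\infty>0$ and $s_L=O(\ln^\nu L)$.*

*Proof.* **Choice of scales.** Choose an integer $m\ge4$ and then $\epsilon>0$, both depending only on $\nu$, such that with $b=(m+4)^\nu-m^\nu$,
$$m^\nu-8\cdot3^\nu b-4\epsilon b(m+4)^\nu\ge1,\qquad(2m)^\nu\epsilon\le\tfrac12 .\tag{6}$$
Put $r=\lfloor\ell/(3m)\rfloor$. If $A$ lies in an $\ell$-cube, submultiplicativity gives $\|e^{-jt_\ell\mathcal L_A}-\mathcal E_A\|\le2^{-j}$. Apply (5) with $t=t_\ell\lceil\log_2(2/\epsilon)\rceil$. If $c_0$ is small enough, then $r\ge R$ and
$$\|\mathcal E_{A_1}\mathcal E_{A_2}-\mathcal E_{A_1\cup A_2}\|\le\epsilon\tag{7}$$
whenever $A_1\cup A_2$ lies in an $\ell$-cube and the overlap is at least $r$.

**Cells.** Now let $A\subseteq\Lambda$ have any size. For $Z\subseteq\mathbb Z^\nu$ and Hermitian $X$, define
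$$A_Z=A\cap\bigcup_{z\in Z}\big(rz+[0,2r)^\nu\big),\qquad\mathcal F_Z=\mathcal E_{A_Z},\qquad\delta_Z(X)=\|(1-\mathcal F_Z)X\|_1 .$$
If $W\subseteq A_Z$, then $1-\mathcal E_W=(1-\mathcal E_W)(1-\mathcal F_Z)$. Therefore
$$\|(1-\mathcal E_W)X\|_1\le2\delta_Z(X).\tag{8}$$

Suppose $Z$ is a box with sides at most $2m$. Then $A_Z$ lies in an $\ell$-cube, and cutting $Z$ by a coordinate hyperplane gives two regions with overlap at least $r$. Repeated use of (7) shows that $\mathcal F_Z$ is within $|Z|\epsilon\le1/2$ of a product $\Pi$ of the maps $\mathcal F_z$, $z\in Z$.

Telescoping gives $\|(1-\Pi)X\|_1\le\sum_{z\in Z}\delta_z(X)$. Moreover $\Pi-\mathcal F_Z=(\Pi-\mathcal F_Z)(1-\mathcal F_Z)$. Hence
$$\delta_Z\le2\sum_{z\in Z}\delta_z .\tag{9}$$

**One block update.** Let $Z$ be an $m$-cube and $Z^+$ its 2-neighborhood. If $z\in Z$, then $\delta_z(\mathcal F_ZX)=0$. If $z\notin Z^+$, then $\mathcal F_z$ commutes with $\mathcal F_Z$, so $\delta_z(\mathcal F_ZX)\le\delta_z(X)$.

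For each of the remaining $b$ points $z$, let $Z'=Z\cup\{z\}$. Let $N(z)$ be the 1-neighborhood of $z$, and put $W=A_{Z'}\cap A_{N(z)}$. The sets $A_Z$ and $W$ have overlap at least $r$, and their union $A_{Z'}$ lies in an $\ell$-cube. We have the identities
$$(1-\mathcal F_z)\mathcal F_Z=(1-\mathcal F_z)(\mathcal F_Z-\mathcal F_{Z'}),$$
$$\mathcal F_Z-\mathcal F_{Z'}=\mathcal F_Z(1-\mathcal E_W)+(\mathcal F_Z\mathcal E_W-\mathcal F_{Z'})(1-\mathcal F_{Z^+}).$$
Together with (7), (8) and (9), they give
$$\delta_z(\mathcal F_ZX)\le8\sum_{z'\in N(z)}\delta_{z'}(X)+4\epsilon\sum_{z'\in Z^+}\delta_{z'}(X).$$
Put $\delta=\sum_z\delta_z$, which is a finite sum. Summing over all $z$ and all $m$-cubes, and using (6),
$$\sum_Z\big(\delta(\mathcal F_ZX)-\delta(X)\big)\le-\delta(X).$$

**Block dynamics.** Let $\mathcal K=\sum_Z(1-\mathcal F_Z)$, summed over the $m$-cubes with $A_Z\ne\emptyset$. For small $h>0$, the map $1-h\mathcal K$ is a convex combination of the identity and the $\mathcal F_Z$. Since $\delta$ is a seminorm,
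$$\delta((1-h\mathcal K)X)\le(1-h)\delta(X),\qquad\text{and hence}\qquad\delta(e^{-t\mathcal K}X)\le e^{-t}\delta(X).$$
We also have $\|\mathcal KX\|_1\le2m^\nu\delta(X)$ by (9), and $\delta(X)\le2^{\nu+1}|A|\,\|X\|_1$. Since $e^{-t\mathcal K}\to\mathcal E_A$, integrating from $t$ to infinity gives
$$\|e^{-t\mathcal K}-\mathcal E_A\|\le2^{\nu+2}m^\nu|A|\,e^{-t}.\tag{10}$$

Thus $\mathcal K$ has gap at least one. On the GNS space, $1-\mathcal F_Z^\dagger\le(c_0\ell/\ln2)\,\mathcal L^\dagger_{A_Z}$. Each site belongs to $(m+1)^\nu$ of the sets $A_Z$, so
$$\lambda(A)\ge\frac{\ln2}{(m+1)^\nu c_0\ell}.$$

**Index.** Let $x\in A$, and let $W$ be the set of sites of $A$ within distance $d$ of $x$. Apply Lemma III.1 to $\mathcal K$ with $F=\mathcal E_W$ and $F'=\mathcal E_{A\setminus x}$, indexing each block by its lowest corner. The terms have norm at most 2 and range $m+1$. The sets $S=\{Z:A_Z\not\subseteq W\}$ and $S'=\{Z:x\in A_Z\}$ are at distance at least $d/r-m-1$.

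Use (10), with $t$ a small multiple of $d$. This gives
$$\|\mathcal E_W\mathcal E_{A\setminus x}-\mathcal E_A\|\le C|A|e^{-cd},$$
where $C$ and $c$ do not depend on $A$. Choose $d=O(\ln(2|A|))$ so that the right side is at most $1/|A|$.

By (1), Winter's continuity bound [23, Lemma 7] applies to $D_A$. It implies
$$|D_A(\omega)-D_A(\omega')|\le\theta\sup D_A+2\ln2\qquad\text{if }\tfrac12\|\omega-\omega'\|_1\le\theta\le1 .$$
For $\rho=\mathcal E_{A\setminus x}\rho$, take $\omega=\mathcal E_W\rho$ and $\omega'=\mathcal E_A\rho$. Then (2) and (G3) give
$$D_A(\rho)=D_W(\rho)+D_A(\mathcal E_W\rho)\le k(2d+1)^\nu+k+2\ln2.\qquad\square$$

### B. Gluing in Completely Positive Order

Spectral estimates are converted to order estimates in [3, 4] at the cost of an index. We need a version in which only the indices of two intermediate algebras appear.

**Lemma III.3.** *Let $\mathcal N\subseteq\mathcal P,\mathcal Q\subseteq\mathcal M$ admit $\sigma$-preserving conditional expectations. Put*
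$$s_{\mathcal P}=\sup\{D(\rho\|\mathcal E_{\mathcal N}\rho):\rho=\mathcal E_{\mathcal P}\rho\},$$
*and define $s_{\mathcal Q}$ likewise. Let $\Theta=\mathcal E_{\mathcal Q}^\dagger\Theta\,\mathcal E_{\mathcal P}^\dagger$ be a Hermiticity-preserving $\mathcal N$-bimodule map of GNS operator norm at most $\epsilon$. Then*
$$\pm\Theta\le_{cp}\epsilon\,e^{s_{\mathcal P}+s_{\mathcal Q}}\,\mathcal E_{\mathcal N}^\dagger .$$

The proof is in the Appendix. The hypotheses involve no auxiliary system, while the conclusion is stable under adding one. This is the step that produces complete inequalities.

**Proposition III.4.** *If $\lambda_\infty>0$, there is $c>0$ with the following property. Let $A=A_1\cup A_2$ lie in an $L$-cube, with overlap at least $d$. If $\eta=4|A|^2e^{2s_L-cd}\le1$, then*
$$\mathcal E_{A_1}\mathcal E_{A_2}\approx_\eta\mathcal E_A .$$

*Proof.* Let $A'\subseteq A$ and $x,y\in A'$ with $|x-y|\ge d$. The GNS version of (5), at $t=d/(2vR)$, bounds the norm of $\mathcal E^\dagger_{A'\setminus y}\mathcal E^\dagger_{A'\setminus x}-\mathcal E^\dagger_{A'}$ by $2e^{-cd}$. Lemma III.3 then gives
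$$\mathcal E_{A'\setminus x}\mathcal E_{A'\setminus y}\approx_\theta\mathcal E_{A'},\qquad\theta=4e^{2s_L-cd}.\tag{11}$$

Write $A\setminus A_1=\{x_1,\dots,x_a\}$ and $A\setminus A_2=\{y_1,\dots,y_b\}$. Let $\mathcal G_{i,j}$ be the conditional expectation for $A\setminus\{x_1,\dots,x_i,y_1,\dots,y_j\}$. By (11), $\mathcal G_{i+1,j}\mathcal G_{i,j+1}\approx_\theta\mathcal G_{i,j}$.

The expectation for a larger region absorbs that for a smaller one. Multiplying on the left by $\mathcal G_{i+1,0}$ therefore gives
$$\mathcal G_{i+1,0}\mathcal G_{i,j+1}\approx_\theta\mathcal G_{i+1,0}\mathcal G_{i,j}.$$
Chaining over $j$ yields $\mathcal G_{i+1,0}\mathcal G_{i,b}\approx_{b\theta}\mathcal G_{i,0}$. Multiply on the right by $\mathcal G_{0,b}$ and chain over $i$. The result is $\mathcal G_{a,0}\mathcal G_{0,b}\approx_{ab\theta}\mathcal G_{0,0}$, as required. $\square$

Under condition 7 of Theorem I.3, the error is $O(|A|^2e^{-cd})$.

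### C. From Order to Entropy

We use the following special case of the quasi-factorization theorem of [1].

**Theorem III.5 (LaRacuente).** *Let $\Phi$ be a convex combination of products of the maps $\mathcal E_{B_j}$, where $B_j\subseteq A$. Suppose that $\mathcal E_{B_j}$ occurs $n_j$ times on average, and that $\Phi\approx_{1/30}\mathcal E_A$. Then $D_A\le2\sum_jn_jD_{B_j}$, also with any auxiliary system.*

It gives a volume-dependent bound, as in [1, 4].

**Lemma III.6.** *There is $c=c(J,k)>0$ such that $\kappa^c(W)\ge c\,\lambda(W)/|W|$ for all nonempty $W$.*

*Proof.* We may assume $\mathcal E_W\ne1$. The gap $g$ of $\sum_{x\in W}(1-\mathcal E_x)$ satisfies $\lambda(W)/J\le g\le|W|$. Put
$$\Phi=\frac1{|W|}\sum_{x\in W}\mathcal E_x,\qquad n=\Big\lceil\frac{|W|(2k|W|+5)}g\Big\rceil .$$
The adjoint of $\Phi^n-\mathcal E_W$ has GNS operator norm at most $e^{-2k|W|-5}$. Lemma III.3 with $\mathcal P=\mathcal Q=\mathcal M$, together with (G3), gives $\Phi^n\approx_{1/30}\mathcal E_W$. Apply Theorem III.5 with $n_x=n/|W|$. $\square$

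**Proposition III.7.** *If $\lambda_\infty>0$ and $s_L=O(\ln^\nu L)$, then $\kappa^c_\infty>0$.*

*Proof.* Let $A=\{x_1,\dots,x_n\}$ lie in an $L$-cube, and put $A_j=\{x_1,\dots,x_j\}$. Let $W_j$ be the set of sites of $A_j$ within distance $d$ of $x_j$. Then $A_j=W_j\cup A_{j-1}$, with overlap at least $d$.

By Proposition III.4, some $d=O(\ln^\nu L)$ ensures that $\mathcal E_{W_j}\mathcal E_{A_{j-1}}\approx_{1/(30n)}\mathcal E_{A_j}$ for all $j$. Hence
$$\mathcal E_{W_n}\cdots\mathcal E_{W_1}\approx_{1/30}\mathcal E_A .$$
Each $W_j$ has at most $(2d+1)^\nu$ sites, and each site lies in at most $(2d+1)^\nu$ of them. Theorem III.5 and Lemma III.6 give, with any auxiliary system,
$$D_A\le2\sum_jD_{W_j}\le\frac{2(2d+1)^{2\nu}}{c\lambda_\infty}\sum_{x\in A}D_x .$$
Thus $\kappa^c_L=\Omega(\ln^{-2\nu^2}L)$. For large $L$ this exceeds the threshold $C/L$ of Theorem I.2. $\square$

*Proof of Theorem I.3.* The implications $1\Rightarrow2$, $3\Rightarrow4$ and $5\Rightarrow6$ are immediate.

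For $1\Rightarrow3$ and $2\Rightarrow4$, apply Lemma III.3 with $\Theta$ the identity and $\mathcal P=\mathcal Q=\mathcal M$. This gives $1\le_{cp}e^{2k}\mathcal E_x$. By [4], a GNS-symmetric generator with gap $\lambda$, whose limit $\mathcal E$ satisfies $1\le_{cp}K\mathcal E$, has CMLSI constant at least $\lambda/(2\ln(10K))$. So there is $a=a(J,k)>0$ such that, for faithful $\rho$ and with any auxiliary system,
$$\operatorname{tr}\big(\mathcal L_x(\rho)(\ln\rho-\ln\sigma)\big)\ge aD_x(\rho).$$
Summing over $x\in A$ gives $\alpha(A)\ge a\kappa(A)$ and $\alpha^c(A)\ge a\kappa^c(A)$.

For $4\Rightarrow5$, Pinsker's inequality and (G3) give $\|e^{-t\mathcal L_A}-\mathcal E_A\|^2\le2k|A|e^{-\alpha_\infty t}$.

Propositions III.2 and III.7 give $6\Rightarrow1$. Conditions 1–6 are therefore equivalent.

Proposition III.7 also gives $7\Rightarrow1$. Conversely, condition 6 gives $\lambda_\infty>0$ by Proposition III.2. If $\rho=\mathcal E_{A\setminus x}\rho$, then $D_y(\rho)=0$ for $y\in A\setminus x$. Condition 2 then gives $D_A(\rho)\le D_x(\rho)/\kappa_\infty\le k/\kappa_\infty$, which proves condition 7. $\square$

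## IV. Applications

### A. Constrained Chains and Optimality

We use a version of the East model [24]. Let $\mathcal M$ be the algebra of functions of spins in $\{0,\dots,8\}$ on $\Lambda\cup(\Lambda-e_1)$, with the uniform state. The map $\mathcal E_x$ resamples the spin at $x$ unless the spin at $x-e_1$ is $0$. Let $\Lambda$ range over all finite sets. The heat-bath generators are regular, with $R=1$ and $k=\ln9$.

**Proposition IV.1.** *In every dimension, this model has $\lambda_\infty\ge1/3$. Each of $\kappa_L,\kappa^c_L,\alpha_L,\alpha^c_L$ is $\Theta(1/L)$, and $t_L=\Theta(L)$.*

*Proof.* The projections $h_x=1-\mathcal E_x$ commute except for neighbors in direction $e_1$. For such a pair, the only nontrivial principal angle is that between the constant function and the indicator of $0$ on one spin. Its cosine is $1/3$.

Decomposing into two-dimensional invariant subspaces gives $h_xh_y+h_yh_x\ge-\frac13(h_x+h_y)$ for these pairs. Hence $\mathcal L_A^2\ge\frac13\mathcal L_A$.

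A subset of an $L$-cube splits into maximal intervals in direction $e_1$, each of length at most $L$. Maps belonging to different intervals commute. Lemma III.6 and strong subadditivity therefore give $\kappa^c_L=\Omega(1/L)$, which bounds the other three constants from below.

On each interval, the $L^2$ bound makes the distance to equilibrium at most $3^Le^{-t/3}$. There are at most $L^\nu$ intervals, so $t_L=O(L)$.

Now let $A$ be an interval of length $L$. Take a point mass that is $0$ on $A$ and nonzero at the preceding site. Only the first site can move, so $\sum_{x\in A}D_x=\ln9$. Every configuration of $A$ is eventually reachable, so $D_A=L\ln9$. Thus $\kappa_L\le1/L$.

All conditions of Theorem I.3 therefore fail. This gives $t_L=\Omega(L)$, and Theorem I.2 gives the remaining upper bounds. $\square$

### B. Finite Groups and Transference

Transference turns estimates for a random walk on a group into estimates for its unitary representations [1, 25]. When it passes through a return time, logarithmic mixing yields an inverse logarithmic constant. For local generating subgroups, Theorem I.3 removes this loss.

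Consider a collection of finite groups $G$, each with subgroups $G_x$, $x\in\Lambda$, that commute elementwise when $|x-y|>R$. Let $G_A$ be generated by the $G_x$ with $x\in A$, and assume $|G_A|\le e^{k|A|}$. The associated walk on $G_A$ multiplies by a uniform element of each $G_x$ at rate one. For a unitary representation $u$, let $\mathcal T_A$ be the average of conjugation by $u_g$ over $g\in G_A$.

**Corollary IV.2.** *For such a collection, the following are equivalent.*

1. *The walks on $G_A$, for $A$ in an $L$-cube, have worst total variation mixing time $o(L)$.*
2. *Their spectral gaps are uniformly positive, and the indices $[G_A:G_{A\setminus x}]$ are uniformly bounded.*
3. *There is one $\kappa>0$ such that, for every group, region, finite-dimensional representation and density,*
$$\sum_{x\in A}D(\rho\|\mathcal T_x\rho)\ge\kappa\,D(\rho\|\mathcal T_A\rho).$$

*Proof.* Take $\mathcal M=\ell_\infty(G)$, with $\mathcal E_A$ averaging over the cosets $gG_A$. Then $s(A,x)=\ln[G_A:G_{A\setminus x}]$. By Theorem I.3, statements 1 and 2 are each equivalent to $\kappa_\infty>0$ and to $\kappa_\infty^c>0$.

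Given $\rho$, the state $\hat\rho=|G|^{-1}\sum_g|g\rangle\langle g|\otimes u_g\rho u_g^\dagger$ satisfies $D_A(\hat\rho)=D(\rho\|\mathcal T_A\rho)$ for every $A$. So $\kappa^c_\infty>0$ implies statement 3. Conversely, statement 3 for diagonal densities in the right regular representation gives $\kappa_\infty>0$. $\square$

### C. Commuting Hamiltonians

Place a qudit of fixed dimension $q\ge2$ on each site of $\Lambda$. Let $H=\sum_yh_y$ have commuting terms, where $\|h_y\|\le1$ and $h_y$ is supported within distance $R_0\ge1$ of $y$. Let $H_A$ be the sum of the terms whose support meets $A$.

Let $\mathcal N_x$ be the commutant of all $e^{itH}Xe^{-itH}$ with $X$ supported at $x$. This is the fixed-point algebra of a Davies generator coupled to all operators at $x$. It is invariant under $e^{itH}$. By Takesaki's theorem it therefore admits a conditional expectation preserving $\sigma_\beta\propto e^{-\beta H}$, for every $\beta$.

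The algebra $\mathcal N_x$ contains all operators supported farther than $2R_0$ from $x$. We thus obtain a local system of range $4R_0$. A collection of such Hamiltonians defines a model at each $\beta$.

**Corollary IV.3.** *For $\gamma=\kappa$ or $\kappa^c$,*
$$|\gamma_\infty(\beta)-\gamma_\infty(\beta')|\le C(\nu,R_0)\,|\beta-\beta'|^{1/(\nu+1)}.$$
*The set of $\beta$ at which the heat-bath generators satisfy $t_L=O(\ln L)$ is open.*

*Proof.* We use a change of measure as in [26]. Extend $D_B$ homogeneously to positive operators. By (1), it is the minimum of
$$D(\rho\|\omega)-\operatorname{tr}\rho+\operatorname{tr}\omega$$
over positive $\omega$ fixed by $\mathcal E_B$. This expression is nonnegative. It decreases under completely positive, trace non-increasing maps, as one sees by completing such a map to a channel with a second output block.

We have $H-H_A\in\mathcal N_A$. So for $B\subseteq A$, the positive fixed points of $\mathcal E_B$ at inverse temperature $\beta$ are the operators $e^{-\beta H_A/2}Ye^{-\beta H_A/2}$ with $0\le Y\in\mathcal N_B$.

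Conjugation by $V=e^{(\beta-\beta')H_A/2}$ carries this cone to the corresponding cone at $\beta'$. Hence
$$\|V^{-1}\|_\infty^{-2}D_B^\beta(\rho)\le D_B^{\beta'}(V\rho V)\le\|V\|_\infty^2D_B^\beta(\rho),$$
also with an auxiliary system. Since $\gamma_L\le1$ and $\|H_A\|_\infty\le(2R_0+1)^\nu|A|$, we obtain
$$|\gamma_L(\beta)-\gamma_L(\beta')|\le CL^\nu|\beta-\beta'|.$$
For small $|\beta-\beta'|$, apply Theorem I.2 with $L$ of order $|\beta-\beta'|^{-1/(\nu+1)}$. Otherwise the bound follows from $\gamma_\infty\le1$.

Finally, let $A^+$ be the $2R_0$-neighborhood of $A$ in $\Lambda$, and let $\tau\propto e^{-\beta H_A}$ be a density on $A^+$. The state $\tau\otimes\operatorname{tr}_{A^+}\rho$ is fixed by $\mathcal E_A$. The Araki–Lieb inequality then gives
$$D_A(\rho)\le|A^+|\ln q+\|\ln\tau\|_\infty=O(|A|).$$
So (G3) holds, and Theorem I.3 identifies the set in question with $\{\beta:\kappa_\infty(\beta)>0\}$. $\square$

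## V. Conclusions and Outlook

For conditional expectations of finite range on $\mathbb Z^\nu$, finite regions determine the optimal size-independent quasi-factorization constant at the sharp rate $1/L$. This rate lets the order comparison of [1] be used with polylogarithmic losses that are removed afterward. For regular generators, it makes rapid mixing on all regions equivalent to size-independent CMLSI.

Three extensions remain open. Theorem I.2 has a version that needs only cubes, whereas our proof of Theorem I.3 uses general subregions. The growth argument relies on the small boundary of cubes, so it does not give a vanishing threshold on expanders. Finally, samplers for non-commuting Hamiltonians are typically quasi-local and only KMS-symmetric. Treating them would require a substitute for the chain rule in Lemma II.1.

## Appendix: Proof of Lemma III.3

Write $E=\mathcal E_{\mathcal N}^\dagger$. We use bases in the sense of Pimsner–Popa and Watatani [27, 28]. We first construct finitely many $u_a\in\mathcal P$ such that
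$$X=\sum_au_aE(u_a^\dagger X)\quad\text{for all }X\in\mathcal P,\qquad\Big\|\sum_au_au_a^\dagger\Big\|_\infty\le e^{2s_{\mathcal P}}.\tag{A1}$$

**Construction of the basis.** Decompose
$$\mathcal N=\bigoplus_j\mathbb B(K_j),\qquad\mathcal P=\bigoplus_i\mathbb B(H_i),\qquad H_i=\bigoplus_jK_j\otimes M_{ij},$$
omitting pairs with $M_{ij}=0$. There are positive definite operators $\tau_{ij}$ on $M_{ij}$, with $\sum_i\operatorname{tr}\tau_{ij}=1$, such that for $X\in\mathcal P$,
$$E(X)=\bigoplus_j\sum_i\operatorname{tr}_{M_{ij}}\big((1\otimes\tau_{ij})X_{ij}\big).$$
Here $X_{ij}$ is the compression of $X$ to $K_j\otimes M_{ij}$.

Fix unit vectors $e_j\in K_j$. Take as the $u_a$ all operators $\mu^{-1/2}|\xi\rangle\langle e_j\otimes f|$. In this list, $\xi$ runs over an orthonormal basis of $H_i$, and $f$ runs over an orthonormal eigenbasis of $\tau_{ij}$, with eigenvalue $\mu$. Substitution gives
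$$u_aE(u_a^\dagger X)=|\xi\rangle\langle\xi|\,X\,(1_{K_j}\otimes|f\rangle\langle f|),$$
and these terms sum to $X$.

On $H_i$, the operator $\sum_au_au_a^\dagger$ is the scalar $\sum_j\operatorname{tr}\tau_{ij}^{-1}$. Let $\mu_{ij}$ be the least eigenvalue of $\tau_{ij}$, with unit eigenvector $f_{ij}$, and put $Z_i=\sum_j\mu_{ij}^{-1}$. Since $\dim M_{ij}\le\mu_{ij}^{-1}$, the scalar is at most $\sum_j\mu_{ij}^{-2}\le Z_i^2$.

The unit vector $\psi=\sum_j(Z_i\mu_{ij})^{-1/2}\,e_j\otimes f_{ij}$ satisfies $E(|\psi\rangle\langle\psi|)\le1/Z_i$. Let $\rho=\mathcal E_{\mathcal P}\rho$ be the density whose restriction to $\mathcal P$ is the vector state $\psi$. The projection $|\psi\rangle\langle\psi|$ has probability one under $\rho$ and at most $1/Z_i$ under $\mathcal E_{\mathcal N}\rho$. Data processing gives $\ln Z_i\le s_{\mathcal P}$, which proves (A1).

**Two norm estimates.** Extend all maps entrywise to matrices. Expand a matrix $Y$ over $\mathcal Q$ in the corresponding basis of $\mathcal Q$, and apply the Cauchy–Schwarz inequality. This gives
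$$\|Y\|_\infty^2\le e^{2s_{\mathcal Q}}\|E(Y^\dagger Y)\|_\infty.\tag{A2}$$

For any square matrix $X$ over $\mathcal M$ we also have
$$E\big(\Theta(X)^\dagger\Theta(X)\big)\le\epsilon^2E(X^\dagger X).\tag{A3}$$
To see this, let $h$ be the right side minus the left, and let $\varphi=\operatorname{tr}\otimes\operatorname{tr}(\sigma\,\cdot)$. For every matrix $b$ over $\mathcal N$, the module property gives
$$\varphi(b^\dagger hb)=\epsilon^2\|Xb\|_2^2-\|\Theta(Xb)\|_2^2\ge0 .$$
Taking $b$ to be the negative spectral projection of $h$ shows that $h\ge0$.

**Conclusion.** Let $w=[u_a^\dagger u_b]_{a,b}$. By (A1), $0\le w\le e^{2s_{\mathcal P}}$ and $E(w)$ is a projection. Hence $E(w^2)\le e^{2s_{\mathcal P}}$. Now (A2) and (A3) give
$$\|\Theta(w)\|_\infty\le\theta:=\epsilon\,e^{s_{\mathcal P}+s_{\mathcal Q}}.$$

For $X_1,\dots,X_n\in\mathcal P$, put $T=[E(u_a^\dagger X_l)]_{a,l}$. The bimodule property and (A1) give
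$$[\Theta(X_k^\dagger X_l)]_{k,l}=T^\dagger\Theta(w)T,\qquad[E(X_k^\dagger X_l)]_{k,l}=T^\dagger T .$$
Since $\Theta(w)$ is Hermitian, both maps $\theta E\pm\Theta$ are completely positive on $\mathcal P$. Composing with $\mathcal E_{\mathcal P}^\dagger$ proves the lemma. $\square$
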